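# Data Privacy under Repeated ρ-Recoverable Responses: An Exact Formula for Two Responses and a Birthday Staircase for Small ρ

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user gives $n$ conditionally independent responses, each of which equals a given function of the user's data with probability at least $\rho$. The user wishes to minimize a querier's probability of guessing the data. Nageswaran and Narayan found this minimum for $n=1$. For $\rho\le 1/2$, their bounds for $n\ge2$ do not depend on $n$ and can differ by a factor close to 2. We find the minimum exactly for $n=2$, for every prior, function and $0<\rho<1$. As $\rho\to0$, we find it to within a factor $1+o(1)$, uniformly over priors, functions and $n$, except when $n$ stays within a constant factor of one of the thresholds $\rho^{-1/2},\rho^{-2/3},\rho^{-3/4},\dots$. The answer is a partition formula whose order is set by the maximum load of $n$ balls in $1/\rho$ bins. It forms a staircase leading from the earlier converse to the earlier achievability bound, and each of those bounds can miss it by a factor approaching 2.

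## I. Introduction

A user holds finite-valued data $X$ with a known probability mass function (pmf) and is asked $n$ times for $f(X)$. Each response is randomized afresh and must be correct with probability at least $\rho$, whatever the data. The querier pools the responses and guesses $X$. Let $G_n(\rho)$ be the least probability of a correct guess that the user can enforce. Then $\pi_n(\rho)=1-G_n(\rho)$ is the $\rho$-privacy of Nageswaran and Narayan [1].

They determined $G_1(\rho)$ and, for $\rho>1/2$, the limit of $G_n(\rho)$ and its rate of convergence. For $\rho\le1/2$, their converse reduces to $G_n\ge G_1$, and their block-diagonal scheme $V_2$ performs equally for all $n$. They asked how good this converse is, and whether responses that depend on the prior, or are not of add-noise type, can beat their schemes.

Our first result is a closed form for $G_2(\rho)$, $0<\rho<1$. It identifies exactly when a second response costs no privacy, which happens whenever the prior is sufficiently spread out across function values.

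Our main result treats small $\rho$, with no restriction on the alphabets or the prior. We define quantities $\Phi_1\le\Phi_2\le\dots\le\Phi_\infty$, where $\Phi_1$ is the converse of [1] and $\Phi_\infty$ is the performance of $V_2$. As $\rho\to0$, we show that $G_n\sim\Phi_1$ for $n\ll\rho^{-1/2}$ and that, for each fixed $l\ge2$,
$$G_n(\rho)\sim\Phi_l\qquad\text{for}\qquad \rho^{-(l-1)/l}\ll n\ll\rho^{-l/(l+1)}.$$
Beyond all these plateaus the formula persists, with $l$ replaced by a binomial quantile that measures the gap between maximum and mean load. Identically distributed add-noise responses attain these values.

The converse is the main difficulty. The responses need not be identically distributed or have any block structure, and $n$ can be far too small for the querier to learn their distribution. We show that the function values of large weight fall into boundedly many Hellinger clusters. Within a cluster, the querier guesses a symbol that recurs unusually often, and the user can counter this only by obeying a packing constraint.

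Later work on this model concerns distribution privacy [2], list privacy [3] and Gaussian data [4]. To our knowledge, it does not improve the bounds of [1] on $G_n$. For a *fixed* channel used $n\to\infty$ times, the guessing probability and related leakage measures converge at a rate given by Chernoff information [5]–[7]. Here the channels are optimized for each $n$, and the alphabet may be much larger than $n$.

Several ingredients are known. Our schemes are forms of randomized response [8]. The thresholds and loads are those of the birthday and occupancy problems [9], [10], and maximum loads have appeared in guessing probabilities for the shuffle model [11]. The converse uses robust Hellinger tests in the tradition of Le Cam and Birgé, with the statistic of Suresh [12]. It also analyzes a randomized guess by Jensen's inequality, as in [13].

Section II sets up the model. Section III treats two responses and Section IV treats many. Section V measures the slack in the bounds of [1], and Section VI lists what remains open.

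## II. Preliminaries

Let $X$ have a positive pmf $P_X$ on a finite set $\mathcal X$, and let $f$ map $\mathcal X$ onto $\mathcal Z=\{0,\dots,k-1\}$, $k\ge2$. Throughout, $0<\rho<1$ and $m=\lfloor1/\rho\rfloor$. Put
$$p_j=\max_{x\in f^{-1}(j)}P_X(x),\qquad p(B)=\sum_{j\in B}p_j,$$
and label $\mathcal Z$ so that $p_0\ge\dots\ge p_{k-1}$. We call $p(B)$ the *weight* of $B$.

**Definition 1** ([1]). Let
$$G_n(\rho)=\min\sum_{z\in\mathcal Z^n}\max_{x}P_X(x)\prod_{t=1}^nW_t(z_t|x),$$
where the minimum is over stochastic matrices $W_t:\mathcal X\to\mathcal Z$ with $W_t(f(x)|x)\ge\rho$ for all $x,t$. Responses with $W_t(\cdot|x)=V_t(\cdot|f(x))$ are called *add-noise*.

**Lemma 1.** *Add-noise responses are optimal. That is,*
$$G_n(\rho)=\min\sum_z\max_{j\in\mathcal Z}p_jP_j(z),\qquad P_j(z)=\prod_{t=1}^nV_t(z_t|j),\tag{1}$$
*where the minimum is over stochastic matrices $V_t:\mathcal Z\to\mathcal Z$ with $V_t(j|j)\ge\rho$.*

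*Proof:* In every $W_t$, replace each row indexed by $f^{-1}(j)$ with the row of a fixed most likely element of $f^{-1}(j)$. The constraints still hold, and no maximum in Definition 1 increases. ∎

Since the querier may ignore responses, $G_n$ is nondecreasing in $n$. By [1, Theorem 2],
$$G_n(\rho)\ge G_1(\rho)=\max\{p_0,\ \rho\,p(\mathcal Z)\}.\tag{2}$$

**Definition 2.** For real $s\ge1$, the *cost* of a nonempty $B\subseteq\mathcal Z$ is
$$\phi_s(B)=\max\Big\{\max_{j\in B}p_j,\ \Big(\rho\sum_{j\in B}p_j^{1/s}\Big)^{s}\Big\},$$
and $\phi_s(\emptyset)=0$. Let $\Phi_s$ be the minimum of $\sum_B\phi_s(B)$ over all partitions of $\mathcal Z$ into blocks $B$.

Equivalently, $\phi_s(B)$ is the least $\gamma\ge\max_{j\in B}p_j$ with
$$\rho\sum_{j\in B}(p_j/\gamma)^{1/s}\le1.\tag{3}$$
A block with at most $m$ elements costs $\max_{j\in B}p_j$. The cost of a larger block tends to infinity with $s$. Hence $\Phi_s\to\Phi_\infty:=p_0+p_m+p_{2m}+\cdots$. For $\rho\le1/2$, this is the guessing probability under $V_2$ [1, Theorem 6].

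**Lemma 2.**

(i) *$\Phi_s$ is nondecreasing in $s$, and $\Phi_1=G_1(\rho)$.*

(ii) *Every nonempty $R\subseteq\mathcal Z$ splits into blocks of at most $m$ elements with total cost at most $\max_{j\in R}p_j+\rho\,p(R)/(1-\rho)$.*

(iii) *Let $\rho\le1/2$, $s\ge3/2$ and $0<\delta<1$. There is a partition of cost at most $(1+3\delta^{1/3})\Phi_s$ in which every block $B$ has $|B|\le m$ or $\min_{j\in B}p_j\ge\delta\phi_s(B)$.*

(iv) *There is a universal function $\omega$, with $\omega(\theta)\to1$ as $\theta\downarrow1$, such that $\Phi_{\theta s}\le\omega(\theta)\Phi_s$ for $\rho\le1/2$, $s\ge3/2$ and $\theta\ge1$.*

*Proof:* See Appendix A. ∎

**Definition 3.** A *decoy scheme* consists of a partition of $\mathcal Z$ and a positive pmf $(q_j)_{j\in B}$ on each block $B$. All $n$ responses use the same matrix $V$, whose row $j\in B$ is supported on $B$. If $q_j\ge\rho$, that row is $(q_i)_{i\in B}$. Otherwise,
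$$V(j|j)=\rho,\qquad V(i|j)=\frac{(1-\rho)\,q_i}{1-q_j},\quad i\in B\setminus\{j\}.$$

For $z\in B^n$, let $Q_B(z)=\prod_tq_{z_t}$, and let $N_j(z)$ count the occurrences of $j$ in $z$. If $q_j\ge\rho$, then $P_j=Q_B$. If $q_j\le\rho$, then
$$\frac{P_j(z)}{Q_B(z)}=\Lambda_n(N_j(z),q_j),\qquad \Lambda_n(N,q):=\Big(\frac\rho q\Big)^N\Big(\frac{1-\rho}{1-q}\Big)^{n-N}.\tag{4}$$
For $q\le\rho$, $\Lambda_n(N,q)$ is nondecreasing in the real variable $N$.

**Lemma 3.** *For $q=\rho e^{-u}$ and $a,u\ge0$,*
$$au\le\ln\Lambda_n(n\rho+a,q)\le\frac{au+n\rho u^2/2}{1-\rho}.$$

*Proof:* The middle term vanishes at $u=0$. Its derivative in $u$ is $(a+n(\rho-q))/(1-q)$, which lies between $a$ and $(a+n\rho u)/(1-\rho)$. ∎

## III. ρ-Privacy for Two Query Responses

In this section, sums over $j$ run from $1$ to $k-1$. Let $a_j$ be the smaller root of
$$a(1-a)=\rho(1-\rho)\,p_j/p_0,$$
and let $b_j=\rho\sqrt{p_j/p_0}$. Both sequences are nonincreasing. Since $a_j\le\min\{\rho,1-\rho\}$,
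$$a_j\le\rho\,p_j/p_0\le b_j\le\rho\le1-a_j.\tag{5}$$

**Theorem 4.** *For every $P_X$, $f$ and $0<\rho<1$, a decoy scheme attains $G_2(\rho)$, whose value is as follows.*

(i) *If $\sum_ja_j\ge1-\rho$, then $G_2(\rho)=\rho\,p(\mathcal Z)$.*

(ii) *If $\sum_jb_j\le1-\rho$, then $G_2(\rho)=p_0$.*

(iii) *Otherwise, choose $r$ and $y_r\in[a_r,b_r]$ so that $y=(b_1,\dots,b_{r-1},y_r,a_{r+1},\dots,a_{k-1})$ has sum $1-\rho$. Then*
$$G_2(\rho)=p_0+\sum_j\big(\rho^2p_j-p_0y_j^2\big)>G_1(\rho).$$

*Remarks:*

(i) Thus $\pi_2(\rho)=\pi_1(\rho)$ exactly in cases (i) and (ii). Since $a_j\ge\rho(1-\rho)p_j/p_0$, case (i) holds whenever $p_0\le\rho(p_1+\dots+p_{k-1})$.

(ii) Take the example from [1] with $P_X=(0.5,0.3,0.2)$, $f(x)=x$ and $\rho=0.6$. For two responses, the converse of [1] is $0.4$ and its scheme $V_1$ gives privacy $0.304$. The true value is $\pi_2(\rho)=0.3685\ldots$.

*Proof:*

*Converse:* Cases (i) and (ii) follow from (2). For (iii), take any two matrices admissible in (1), and let $w_j$ be the average of $V_t(j|0)$ over $t=1,2$. Then $\sum_jw_j\le1-\rho$.

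Let $Z_1,Z_2$ be the responses, and let $I$ be an independent uniform index in $\{1,2\}$. For each $j\ge1$, the querier selects one of the events $\emptyset$, $\{Z_I=j\}$, $\{Z_1=Z_2=j\}$ on which to guess $j$. Events selected for different $j$ are disjoint. If none occurs, the querier guesses $0$. Since $P_0(j,j)\le w_j^2$, the best selection shows that the sum in (1) is at least
$$p_0+\sum_j\psi_j(w_j),\qquad \psi_j(w)=\max\{0,\ \rho p_j-p_0w,\ \rho^2p_j-p_0w^2\}.$$
The function $\psi_j$ is nonincreasing on $[0,\infty)$. By (5), it equals its linear term on $[0,a_j]$, its quadratic term on $[a_j,b_j]$, and zero thereafter.

We now modify $w$ without increasing $\sum_j\psi_j(w_j)$. First truncate each $w_j$ at $b_j$. Then raise coordinates, keeping $w_j\le b_j$, until their sum is $1-\rho$. Now $w_j\le\min\{\rho,1-\rho\}\le1/2$ for all $j$.

If $w_i<a_i$ for some $i$, then $w_j>a_j$ for some $j$. Move mass from $j$ to $i$ until $w_i=a_i$ or $w_j=a_j$. The objective changes at rate $-p_0+2p_0w_j\le0$. After finitely many such moves, $a_j\le w_j\le b_j$ for all $j$, and the objective is $\sum_j(\rho^2p_j-p_0w_j^2)$.

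Sorting $w$ in nonincreasing order preserves these bounds and $\sum_jw_j^2$. Then, for every $i$,
$$\sum_{j\le i}w_j\le\min\Big\{\sum_{j\le i}b_j,\ 1-\rho-\sum_{j>i}a_j\Big\}=\sum_{j\le i}y_j.$$
So $y$ majorizes $w$, and $\sum_jw_j^2\le\sum_jy_j^2$. This proves the lower bound.

The bound exceeds $p_0$ because some $y_j<b_j$. It exceeds $p_0+\sum_j(\rho p_j-p_0y_j)=\rho\,p(\mathcal Z)$ because some $y_j\in(a_j,1/2]$, where the quadratic term is strictly larger than the linear one.

*Achievability:* We use the single block $\mathcal Z$ and write $Q=Q_{\mathcal Z}$.

(i) For $q_0\in(0,\rho]$, let $q_j$ be the smaller root of $q(1-q)=q_0(1-q_0)p_j/p_0$, so that $q_j\le q_0$. The total $q_0+\sum_jq_j$ is continuous, tends to $0$ with $q_0$, and is at least $1$ at $q_0=\rho$. Choose $q_0$ to make it $1$. Then $p_j\Lambda_2(1,q_j)$ is the same for all $j\in\mathcal Z$. By (4) and monotonicity, $j=z_1$ maximizes $p_jP_j(z)$ for every $z$. Hence the sum in (1) equals $\rho\,p(\mathcal Z)$.

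(ii) Take $q_j$ proportional to $\sqrt{p_j}$ on $\mathcal Z$. The hypothesis gives $q_j\ge\rho\sqrt{p_j/p_0}$ for all $j\in\mathcal Z$. Hence $p_jP_j\le p_0Q$ everywhere.

(iii) Take $q=(\rho,y_1,\dots,y_{k-1})$, so that $P_0=Q$. Since $a_j\le y_j\le b_j$, we have $p_j\Lambda_2(1,y_j)\le p_0\le p_j\Lambda_2(2,y_j)$. Thus the maximum in (1) is attained by $j$ at $z=(j,j)$ and by $0$ elsewhere. Summing gives the stated value. ∎

## IV. Many Independent Query Responses

**Definition 4.** Let $L=L(n,\rho)$ be the largest integer $l\ge1$ with
$$P\big(\mathrm{Bin}(n,\rho)\ge\lfloor n\rho\rfloor+l\big)\ge\rho,$$
and let $L=1$ if there is none. For $l\ge2$, put $n_l=\rho^{-(l-1)/l}$.

When $n$ balls are thrown into $1/\rho$ bins, $L$ is the largest excess over the (rounded) mean load that at least one bin reaches on average. An $l$-fold collision first appears when $n$ is of order $n_l$. As $\rho\to0$, we say that $n$ lies on the *$l$th plateau* if $n/n_{l+1}\to0$ and, when $l\ge2$, $n/n_l\to\infty$.

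**Theorem 5.** *For every $\eta>0$ there is $A<\infty$ with the following property. Suppose that $\rho\le1/A$ and that $n$ lies in none of the windows $[n_l/A,\,An_l]$, $2\le l\le A$. Then, for all $P_X$ and $f$,*
$$(1-\eta)\,\Phi_{L}\le 1-\pi_n(\rho)\le(1+\eta)\,\Phi_{L},$$
*and a decoy scheme meets the upper bound. In particular, for each fixed $l\ge1$, $G_n(\rho)/\Phi_l\to1$ on the $l$th plateau, uniformly in $P_X$ and $f$.*

*Remarks:*

(i) If $\rho\to0$ and $n$ stays within a constant factor of $n_l$ for a fixed $l$, then monotonicity in $n$ gives $(1-o(1))\Phi_{l-1}\le G_n\le(1+o(1))\Phi_l$.

(ii) The second term in $\phi_l(B)$ equals $\rho^l\,p(B)\,e^{(l-1)H}$, where $H$ is the Rényi entropy of order $1/l$ of $(p_j/p(B))_{j\in B}$. Each threshold thus lowers the order of the entropy that governs privacy.

### A. Converse

**Theorem 6.** *For every $0<\epsilon\le1/10$ there is a constant $C$, depending only on $\epsilon$, such that the following holds for all $P_X,f,n,\rho$. Let $s\ge1$ be real, let $1\le n'\le(1-\epsilon)n$ be an integer, and set*
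$$\beta=P\big(\mathrm{Bin}(n',\rho)\ge n'\rho+s\big),\qquad \sigma=\max\{1,\sqrt{n'\rho}\}.$$
*If $\beta\ge C\rho\,(1+s/\sigma)$, then $\Phi_s\le(1+10\epsilon)\,G_n(\rho)$.*

Fix matrices attaining the minimum in (1). For pmfs $v,w$, let $h^2(v,w)=\sum_a(\sqrt{v_a}-\sqrt{w_a})^2$. This quantity is at most $2$, is subadditive over products, and does not increase under data processing. For $T\subseteq\{1,\dots,n\}$, define a pseudometric on $\mathcal Z$ by
$$d_T(i,j)^2=\sum_{t\in T}h^2\big(V_t(\cdot|i),V_t(\cdot|j)\big),$$
and write $d$ when $T=\{1,\dots,n\}$. Say that $i$ *beats* $j$ on $T$ if
$$\sum_{t\in T}\frac{V_t(z_t|i)-V_t(z_t|j)}{V_t(z_t|i)+V_t(z_t|j)}>0,$$
with $0/0=0$. Two symbols cannot beat each other. The next lemma is the robustness property of this test [12], for non-identical coordinates.

**Lemma 7.** *If $d_T(i,j)>0$ and $d_T(i',i)\le d_T(i,j)/10$, then*
$$P_{i'}(i\text{ does not beat }j)\le15/d_T(i,j)^2.$$

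*Proof:* See Appendix B. ∎

The packing constraint (3) comes from the following lemma. It says that the center of a cluster must give probability at least $\rho(p_j/\gamma)^{1/s}$ to each member $j$, apart from exceptions of small weight.

**Lemma 8.** *Let $\epsilon,n',s,\beta,\sigma$ be as in Theorem 6, with $\beta>0$. Let $U\subseteq\{1,\dots,n\}$ have size $n'$, let $D\ge1$ and $c\in\mathcal Z$, and let $B\ne\emptyset$ satisfy $d_U(j,c)\le D$ for all $j\in B$. Put*
$$g=\sum_{z_U}\max_{j\in B}p_jP_j(z_U),\qquad \gamma=(1+\epsilon)^2g,\qquad q_j=\frac1{n'}\sum_{t\in U}V_t(j|c),$$
*and $J=\{j\in B:\ q_j<\rho(p_j/\gamma)^{1/s}\}$. Then*

(i) *$p(J)\le9D^2\gamma/(\epsilon^2\beta)$;*

(ii) *$\rho-q_j\le2D\rho/\sigma$ for every $j\in B$.*

*Proof:* (i) Assume $J\neq\emptyset$. Let $E_i$ be the event that $i$ occurs at least $\tau=\lceil n'\rho+s\rceil$ times in $z_U$. Since $V_t(j|j)\ge\rho$, we have $P_j(E_j)\ge\beta$. Put $w=\beta\,p(J)/\gamma$.

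We first bound $P_c(E_i)$ for $i\in J$. Here $q_i<\rho$, because $\gamma\ge g\ge p_i$. By Hoeffding [14, Theorem 4], a sum $S$ of $n'$ independent Bernoulli variables with $\mathbb ES=n'q$ satisfies $P(S\ge\tau)\le P(\mathrm{Bin}(n',q)\ge\tau)$ for integers $\tau\ge n'q+1$. By Lemma 3, at every point $N\ge\tau$, the pmf of $\mathrm{Bin}(n',q_i)$ is at most $(q_i/\rho)^s$ times that of $\mathrm{Bin}(n',\rho)$; this is trivial if $q_i=0$. Hence
$$\sum_{i\in J}P_c(E_i)\le\beta\sum_{i\in J}(q_i/\rho)^s\le w.\tag{6}$$

Next we transfer (6) to any $j\in B$. For pmfs $v,v'$ on $\mathcal Z$,
$$\sum_ih^2\big(\mathrm{Ber}(v_i),\mathrm{Ber}(v_i')\big)\le3h^2(v,v').$$
Indeed, if $v_i+v_i'\le1$, then $|\sqrt{1-v_i}-\sqrt{1-v_i'}|\le|\sqrt{v_i}-\sqrt{v_i'}|$, so these terms total at most $2h^2(v,v')$. At most one $i$ remains, and its term is at most $h^2(v,v')$ by data processing.

The event $E_i$ depends only on the independent indicators $\mathbf 1(z_t=i)$, $t\in U$. Data processing and subadditivity therefore give
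$$\sum_{i}\Big(\sqrt{P_j(E_i)}-\sqrt{P_c(E_i)}\Big)^2\le3D^2.$$
By (6) and Minkowski's inequality,
$$\sum_{i\in J}P_j(E_i)\le(\sqrt w+\sqrt3D)^2,\qquad j\in B.\tag{7}$$

Let $M=\sum_{i\in J}\mathbf 1_{E_i}$, and consider guessing uniformly among the $M$ symbols of $J$ whose events occur. The occupancy numbers of independent, not necessarily identically distributed, balls are negatively associated [15]. So $P_j(E_i\mid E_j)\le P_j(E_i)$ for $i\ne j$. By Jensen's inequality and (7),
$$g\ \ge\ \sum_{j\in J}p_jP_j(E_j)\,\mathbb E_j\Big[\frac1M\,\Big|\,E_j\Big]\ \ge\ \frac{\beta\,p(J)}{1+(\sqrt w+\sqrt3D)^2}\ \ge\ \frac{\gamma w}{(\sqrt w+3D)^2}.$$
Thus $(1+\epsilon)\sqrt w\le\sqrt w+3D$, which gives (i).

(ii) We have
$$\sqrt{n'\rho}\le\Big(\sum_{t\in U}V_t(j|j)\Big)^{1/2}\le\sqrt{n'q_j}+D.$$
Hence $q_j/\rho\ge1-2D/\sqrt{n'\rho}$. Also $\rho-q_j\le\rho\le2D\rho$, and the two bounds give (ii). ∎

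*Proof of Theorem 6:* Write $G=G_n(\rho)$, and set
$$D_0=10/\epsilon,\qquad \kappa=60/\sqrt\epsilon,\qquad D_1=D_0\,\kappa^{3/\epsilon^2},\qquad C=288D_1^3/\epsilon^4.$$
The hypothesis implies $\rho\le1/C\le\epsilon$. Call $j$ *heavy* if $p_j\ge\epsilon G$.

*Step 1: Clustering.* For all $i,j$,
$$\sum_z\min\{P_i(z),P_j(z)\}\le\sum_z\sqrt{P_i(z)P_j(z)}\le e^{-d(i,j)^2/2}.$$
A maximum of nonnegative numbers is at least their sum minus their pairwise minima. If $r=\lfloor1/\epsilon\rfloor+2$ heavy symbols were pairwise more than $D_0$ apart, we would therefore obtain
$$G\ge\epsilon G\Big(r-\binom r2e^{-50/\epsilon^2}\Big)\ge\epsilon G(r-1)>G.$$
So a maximal set $\mathcal N$ of heavy symbols pairwise more than $D_0$ apart has $|\mathcal N|\le2/\epsilon$. Every heavy symbol is within $D_0$ of $\mathcal N$. If $\mathcal N$ is empty, put $d(j,\mathcal N)=\infty$.

Consider the disjoint intervals $(D_0\kappa^i,D_0\kappa^{i+1}]$ for integers $0\le i\le3/\epsilon^2$. At most $2/\epsilon^2$ of them contain a distance between two points of $\mathcal N$. Fewer than $1/\epsilon$ of them contain $d(j,\mathcal N)$ for a set of symbols $j$ of weight above $\epsilon\,p(\mathcal Z)$. Choose an interval $(D,\kappa D]$ of neither kind, so that $D_0\le D\le D_1$.

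On $\mathcal N$, being within distance $D$ is now an equivalence relation. Choose one *center* from each class. Distinct centers are more than $\kappa D$ apart. The symbols fall into three groups:

- Those with $d(j,\mathcal N)\le D$, which include all heavy symbols. They split into clusters $B_c$, with $d(j,c)\le2D$ for $j\in B_c$.
- Those with $D<d(j,\mathcal N)\le\kappa D$, of total weight at most $\epsilon\,p(\mathcal Z)$.
- The remote set $R=\{j:d(j,\mathcal N)>\kappa D\}$.

*Step 2: Splitting the responses.* Put each $t\in\{2,\dots,n\}$ into $T$ independently with probability $\epsilon/2$. Let $j$ be remote or a center, and let $c\ne j$ be a center. Then $d_T(j,c)^2$ has mean $\mu\ge\frac\epsilon2(\kappa^2D^2-2)\ge800D^2$ and variance at most $2\mu$. By Chebyshev's inequality,
$$P\big(d_T(j,c)<20D\big)\le8/\mu\le\epsilon^2/100.$$
Call $j$ *spoiled* if this event occurs for some center $c\neq j$. Each such $j$ is spoiled with probability at most $\epsilon/50$.

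Some center is spoiled with probability at most $1/25$. By Markov's inequality, the spoiled weight in $R$ exceeds $\epsilon\,p(\mathcal Z)$ with probability at most $1/50$, and $|T|\ge\epsilon n$ with probability at most $1/2$. Fix a set $T$ for which none of these three events occurs, and let $R'$ be the unspoiled part of $R$. Since $|T|<\epsilon n\le n-n'$, there is a set $U\subseteq\{2,\dots,n\}\setminus T$ of size $n'$.

*Step 3: Adding the contributions.* Using tests on $T$, define
$$\Omega_*=\{z:\ z_1\in R'\text{ and }z_1\text{ beats every center}\},$$
$$\Omega_c=\{z:\ c\text{ beats every other center, and }c\text{ beats }z_1\text{ if }z_1\in R'\}.$$
These events are pairwise disjoint and do not depend on $z_U$. Condition on $z_1$, which is independent of $z_T$ under every $P_j$. Each event then involves at most $2/\epsilon$ tests, between symbols at $d_T$-distance at least $20D$. By Lemma 7,
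$$P_j(\Omega_c)\ge1-\epsilon\quad(j\in B_c),\qquad P_j(\Omega_*\cap\{z_1=j\})\ge(1-\epsilon)\rho\quad(j\in R').$$

Let $g_c=\sum_{z_U}\max_{j\in B_c}p_jP_j(z_U)$. The part of the sum in (1) over $\Omega_c$ is at least
$$\sum_{z_U}\max_{j\in B_c}p_jP_j(\Omega_c)P_j(z_U)\ge(1-\epsilon)g_c.$$
Taking $j=z_1$ shows that the part over $\Omega_*$ is at least $(1-\epsilon)\rho\,p(R')$. Therefore
$$\sum_cg_c+\rho\,p(R')\le\frac G{1-\epsilon}.\tag{8}$$

*Step 4: Building a partition.* Apply Lemma 8 to each $B_c$ with radius $2D$. This gives $\gamma_c=(1+\epsilon)^2g_c$, a pmf $q^c$ and a set $J_c$. By (8), $\sum_c\gamma_c\le2G$. So $J=\bigcup_cJ_c$ satisfies
$$p(J)\le\frac{72D^2G}{\epsilon^2\beta}.$$
Thus $J$ contains at most $72D^2/(\epsilon^3\beta)$ heavy symbols. Since $\beta\ge C\rho$, we also have $\rho\,p(J)\le\epsilon G$.

Obtain $B_c'$ from $B_c$ by deleting the members of $J_c$ that are not heavy. For heavy members of $J_c$, use Lemma 8(ii). Since $\beta\ge C\rho s/\sigma$,
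$$\rho\sum_{j\in B_c'}\Big(\frac{p_j}{\gamma_c}\Big)^{1/s}\le\sum_{j\in B_c'}q^c_j+\frac{72D^2}{\epsilon^3\beta}\cdot\frac{4D\rho}\sigma\le1+\frac\epsilon s.$$
Hence $\phi_s(B_c')\le e^\epsilon\gamma_c$.

Let $S$ be the complement of $\bigcup_cB_c'$. It contains no heavy symbol and, by (2),
$$\rho\,p(S)\le\rho\,p(R')+2\epsilon\rho\,p(\mathcal Z)+\rho\,p(J)\le\rho\,p(R')+3\epsilon G.$$
Partition $S$ by Lemma 2(ii). Using $\rho\le\epsilon\le 1/10$ and (8),
$$\begin{aligned}\Phi_s&\le e^\epsilon(1+\epsilon)^2\sum_cg_c+\epsilon G+\frac{\rho\,p(R')+3\epsilon G}{1-\epsilon}\\&\le\Big(\frac{e^\epsilon(1+\epsilon)^2+3\epsilon}{1-\epsilon}+\epsilon\Big)G\ \le\ (1+10\epsilon)G.\qquad∎\end{aligned}$$

### B. Achievability

On a block $B$, the *decoy pmf of order $s$* is
$$q_j=\frac{p_j^{1/s}}{\sum_{i\in B}p_i^{1/s}}\ \ge\ \rho\Big(\frac{p_j}{\phi_s(B)}\Big)^{1/s}.\tag{9}$$

**Theorem 9.** *For all $P_X$, $f$, $0<\rho<1$ and integers $n,l\ge1$, the decoy scheme of order $l$ on a partition attaining $\Phi_l$ has guessing probability at most*
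$$\Big(1+\binom n{l+1}\rho^{\,l}\Big)\Phi_l.$$

*Remark:* For $l=1$, the single block $\mathcal Z$ and $\rho\ge p_0/p(\mathcal Z)$, this is the optimal single-response scheme $V_o$ of [1]. For such $\rho$, repeating $V_o$ is therefore optimal to within a factor $1+\binom n2\rho$, although [1] shows that it can be inferior for large $n$.

*Proof:* Consider any decoy scheme, any $\nu$ and any numbers $\gamma_B\ge\max_{j\in B}p_j$. Suppose that $p_jP_j(z)\le\gamma_BQ_B(z)$ whenever $j\in B$, $q_j<\rho$ and $N_j(z)\le\nu$. Then, on $B^n$,
$$\max_jp_jP_j(z)\le\gamma_BQ_B(z)+\sum_{j\in B:\,q_j<\rho}p_jP_j(z)\,\mathbf 1(N_j(z)>\nu).$$
So the guessing probability is at most
$$\sum_B\gamma_B+p(\mathcal Z)\,P(\mathrm{Bin}(n,\rho)>\nu).\tag{10}$$
For the scheme in the theorem, (4) and (9) allow $\nu=l$ and $\gamma_B=\phi_l(B)$. Finally, $P(\mathrm{Bin}(n,\rho)>l)\le\binom n{l+1}\rho^{l+1}$ and $\rho\,p(\mathcal Z)\le\Phi_l$. ∎

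### C. Matching the Two Bounds

**Lemma 10.** *Suppose that $\rho\to0$ and $L\to\infty$. Fix $0<\epsilon\le1/10$ and put $n'=\lfloor(1-\epsilon)n\rfloor$. Then*

(i) *$n\rho=o(L^2)$ and $L\le\max\{1,\sqrt{n\rho}\}\,(2+\ln(1/\rho))$;*

(ii) *$P(\mathrm{Bin}(n,\rho)>n\rho+(1+\epsilon)L)=o(\rho)$;*

(iii) *eventually, $P(\mathrm{Bin}(n',\rho)\ge n'\rho+(1-3\epsilon)L)\ge\frac12\rho^{1-\epsilon/3}$.*

*Proof:* See Appendix C. ∎

*Proof of Theorem 5:* Suppose that the theorem fails for some $\eta$, and take counterexamples with $A\to\infty$. Pass to a subsequence along which $n\rho$ converges in $[0,\infty]$ and each ratio $n/n_l$ tends to $0$ or $\infty$. We show that both bounds eventually hold, a contradiction.

*Case 1: some ratio tends to $0$.* Then $n$ lies on the $l$th plateau for some $l$, and $n\rho\to0$. We have
$$P(\mathrm{Bin}(n,\rho)\ge l+1)\le(n\rho)^{l+1}=\rho\,(n/n_{l+1})^{l+1}=o(\rho),$$
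while for $l\ge2$,
$$P(\mathrm{Bin}(n,\rho)\ge l)\sim\rho\,(n/n_l)^l/l!.\tag{11}$$
So $L=l$ eventually, and Theorem 9 gives the upper bound $(1+o(1))\Phi_l$.

For $l=1$, the lower bound is (2). For $l\ge2$, apply Theorem 6 with $n'=\lfloor n/2\rfloor$ and $s=l-n'\rho$. As in (11), $\beta/\rho\to\infty$. So for every $\epsilon$, eventually $\Phi_l\le\omega(l/s)(1+10\epsilon)G_n$ by Lemma 2(iv). Since $l/s\to1$, we obtain $G_n/\Phi_l\to1$. This also proves the last assertion of the theorem.

*Case 2: every ratio tends to $\infty$.* Then $L\to\infty$. If $n\rho\to0$, this follows from (11). Otherwise, the Poisson or central limit theorem keeps $P(\mathrm{Bin}(n,\rho)\ge\lfloor n\rho\rfloor+l)$ bounded away from $0$ for each fixed $l$.

Fix $\epsilon$, and take $n'=\lfloor(1-\epsilon)n\rfloor$ and $s=(1-3\epsilon)L$. By Lemma 10, eventually $\beta/\rho\ge\frac12\rho^{-\epsilon/3}$, while $s/\sigma=O(\ln(1/\rho))$. So Theorem 6 applies and yields
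$$\Phi_L\le\omega\Big(\frac1{1-3\epsilon}\Big)(1+10\epsilon)\,G_n.$$

For the upper bound, take the partition of Lemma 2(iii) with $s=L$ and $\delta=\epsilon$. Use uniform decoys on blocks with at most $m$ elements, and decoys of order $L$ on the others. If $q_j<\rho$, then $j$ lies in a block $B$ of the second kind. By (9),
$$\ln\frac\rho{q_j}\le\frac1L\ln\frac{\phi_L(B)}{p_j}\le\frac1L\ln\frac1\epsilon.$$
Put $\nu=n\rho+(1+\epsilon)L$. Lemma 3 and $n\rho=o(L^2)$ give, uniformly in $j$,
$$\ln\Lambda_n(\nu,q_j)\le\ln\frac{\phi_L(B)}{p_j}+\epsilon\ln\frac1\epsilon+o(1).$$
So (10) eventually applies with $\gamma_B=\epsilon^{-2\epsilon}\phi_L(B)$. By Lemma 10(ii), the guessing probability is at most
$$\big(\epsilon^{-2\epsilon}(1+3\epsilon^{1/3})+o(1)\big)\Phi_L.$$
Taking $\epsilon$ small enough gives both bounds. ∎

## V. Slack in the Earlier Bounds

For $\rho\le1/2$, the results of [1] and Lemma 2(ii) give
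$$\Phi_1\le G_n(\rho)\le\Phi_\infty\le\frac{2-\rho}{1-\rho}\,\Phi_1.\tag{12}$$
So as $\rho\to0$, neither bound of [1] can be improved by more than a factor of 2. This factor is approached in both directions, and every step of the staircase occurs.

**Proposition 11.** *Let $f$ be the identity and let $\rho\to0$.*

(i) *Let $X$ be uniform, with $k\rho\to K\in(1,2)$. Then $k\Phi_1\to K$ and $k\Phi_\infty\to2$, while on the $l$th plateau*
$$k\,G_n(\rho)\to\min\{K^l,2\}.$$

(ii) *Let $p_1=\dots=p_{k-1}$ and $p_0=\rho(k-1)p_1$, with $k\rho\to\infty$. Then $G_n(\rho)/G_1(\rho)$ tends to $1$ if $n\sqrt\rho\to0$, and to $2$ if $n\sqrt\rho\to\infty$.*

*Remark:* In (i), each threshold multiplies the guessing probability by $K$ until the cap is reached. On any given plateau, taking $K$ near $1$ makes $V_2$ suboptimal by a factor near 2. In (ii), the whole factor of 2 is lost at the first threshold.

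*Proof:* (i) Eventually, one block costs $(k\rho)^l/k$. Two or more blocks cost at least $2/k$, and two nearly equal halves attain this. Apply Theorem 5.

(ii) Here $G_1=(1+\rho)p_0$ and $p_1=o(p_0)$. The first limit follows from Theorem 9. For the second, Theorem 5, monotonicity in $n$ and (12) reduce the claim to $\Phi_2\ge(2-o(1))p_0$.

Let the block $B$ containing $0$ have cost $\gamma\ge p_0$. We may assume $\gamma\le2p_0$. Then (3) gives $\rho\,p(B\setminus\{0\})\le\sqrt{\gamma p_1}=o(p_0)$. Every other block costs at least $\rho$ times its weight, so together they cost at least $(1-o(1))p_0$. ∎

## VI. Discussion

Leaving the add-noise class never helps (Lemma 1), whereas adapting the responses to the prior can. Responses that are not identically distributed give no gain for $n=2$. In the range of Theorem 5, they gain at most a factor $1+o(1)$.

Theorem 5 is a multiplicative statement about $1-\pi_n(\rho)$. It determines the largest conditional min-entropy of $X$ given the responses to within $o(1)$, where (12) leaves about one bit undecided. This is the informative scale for small $\rho$, since the bounds of [1] already agree to within an additive $O(\rho)$.

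Three matters are not settled here. Inside the windows $n\asymp n_l$, we only place $G_n$ between $\Phi_{l-1}$ and $\Phi_l$ asymptotically. The constant in Theorem 6 is $\exp O(\epsilon^{-2}\ln(1/\epsilon))$, so that converse, unlike Theorems 4 and 9, is not numerically useful at moderate $\rho$. Finally, we have no exact general formula for fixed $\rho$ and $n\ge3$.

## Appendix A. Proof of Lemma 2

(i) For $\gamma\ge\max_{j\in B}p_j$, the left side of (3) is nondecreasing in $s$. So $\phi_s(B)$ is nondecreasing too. For $s=1$, every partition costs at least $\max\{p_0,\rho\,p(\mathcal Z)\}$, and the single block attains this.

(ii) Sort $R$ by decreasing weight and cut it into consecutive groups of $m$, the last possibly smaller. The largest weight in each group after the first is at most the average weight in the preceding group. So the total cost is at most $\max_{j\in R}p_j+p(R)/m$, and $1/m\le\rho/(1-\rho)$.

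(iii) Start from an optimal partition. From a block of cost $\gamma$, remove the set $R$ of symbols with $p_j<\delta\gamma$. By (3),
$$\rho\,p(R)\le\gamma\,\delta^{1-1/s}\le\gamma\,\delta^{1/3}.$$
By (ii), $R$ splits into blocks of at most $m$ elements with total cost at most $3\delta^{1/3}\gamma$. The rest of the block costs at most $\gamma$, and all its weights are at least $\delta\gamma$.

(iv) Use the partition from (iii). The cost of a block with at most $m$ elements does not depend on $s$. In any other block, with $\gamma=\phi_s(B)$, we have $p_j/(\delta^{1-\theta}\gamma)\le(p_j/\gamma)^\theta$. By (3), $\phi_{\theta s}(B)\le\delta^{1-\theta}\gamma$. So we may take
$$\omega(\theta)=\inf_{0<\delta<1}\delta^{1-\theta}(1+3\delta^{1/3}).\qquad∎$$

## Appendix B. Proof of Lemma 7

Write the test statistic as $Y=\sum_{t\in T}\xi_t(z_t)$, where $|\xi_t|\le1$. Put
$$\Delta^2=\sum_{t\in T}\sum_a\xi_t(a)^2\big(V_t(a|i)+V_t(a|j)\big)\ \ge\ d_T(i,j)^2.$$
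Then $\mathbb E_iY+\mathbb E_jY=0$ and $\mathbb E_iY-\mathbb E_jY=\Delta^2$, so $\mathbb E_iY=\Delta^2/2$.

Let $v_i$ be the Euclidean vector with entries $\sqrt{V_t(a|i)}$, $t\in T$, $a\in\mathcal Z$, and let $\xi v$ denote the entrywise product. We have $\|\xi v_i\|\le\Delta$ and $\|v_{i'}-v_i\|\le0.1\Delta$. Hence $\|\xi v_{i'}\|\le1.1\Delta$, and
$$|\mathbb E_{i'}Y-\mathbb E_iY|=\big|\langle\xi(v_{i'}+v_i),\,v_{i'}-v_i\rangle\big|\le0.21\Delta^2.$$
Under $P_{i'}$, therefore, $Y$ has mean at least $0.29\Delta^2$ and variance at most $\|\xi v_{i'}\|^2\le1.21\Delta^2$. Chebyshev's inequality gives $P_{i'}(Y\le0)\le15/\Delta^2$. ∎

## Appendix C. Proof of Lemma 10

Put $\lambda=n\rho$ and $N\sim\mathrm{Bin}(n,\rho)$.

(i) Along subsequences with $\lambda$ bounded, $\lambda=o(L^2)$ is clear. Along those with $\lambda\to\infty$, the central limit theorem gives $P(N\ge\lambda+K\sqrt\lambda)$ a positive limit for each fixed $K$. So $L/\sqrt\lambda\to\infty$.

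With $b=\max\{1,\sqrt\lambda\}$, we have $\mathbb Ee^{(N-\lambda)/b}\le e^{\lambda/b^2}\le e$. Hence $\rho\le P(N-\lambda\ge L-1)\le e^{1-(L-1)/b}$, which gives the second claim.

For the other parts, recall that a binomial tail $F(a)$, the probability of at least $a$ successes, is log-concave on the integers. So if $a_0<a_1<a_2$ are integers and $F(a_0)\ge1/2$, then
$$F(a_1)\ge\tfrac12F(a_2)^\theta,\qquad\theta=\frac{a_1-a_0}{a_2-a_0}.\tag{13}$$

(ii) Take
$$a_0=\lfloor\lambda-L\rfloor,\qquad a_1=\lfloor\lambda\rfloor+L+1,\qquad a_2=\lfloor\lambda+(1+\epsilon)L\rfloor.$$
By (i) and Chebyshev's inequality, $F(a_0)\to1$. By the definition of $L$, $F(a_1)<\rho$. Since $\theta\to2/(2+\epsilon)<1$, (13) gives $F(a_2)\le(2\rho)^{1/\theta}=o(\rho)$.

(iii) With probability at least $\rho$, there are at least $\tau=\lfloor\lambda\rfloor+L$ successes in $n$ trials. On this event, choose $\tau$ of them uniformly. Their positions form a uniform $\tau$-subset of the trials. The number among the first $n'$ trials is hypergeometric, with mean at least $n'\rho+(L-1)n'/n$ and variance at most $\tau=o(L^2)$.

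Now let $F$ be the tail of $\mathrm{Bin}(n',\rho)$, and take
$$a_0=\lfloor n'\rho-L\rfloor,\qquad a_1=\lceil n'\rho+(1-3\epsilon)L\rceil,\qquad a_2=\lceil n'\rho+(1-2\epsilon)L\rceil.$$
Since $n\ge L\to\infty$, we have $n'/n\to1-\epsilon$. By Chebyshev's inequality, eventually $F(a_2)\ge\rho/2$ and $F(a_0)\ge1/2$. Also $\theta\to(2-3\epsilon)/(2-2\epsilon)<1-\epsilon/2$. So (13) gives $F(a_1)\ge\frac12(\rho/2)^\theta\ge\frac12\rho^{1-\epsilon/3}$ eventually. ∎
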